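# Calmness of Nonsmooth Constraint Systems: Scalarized Conditions and the Asymptotic Geometry of the Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmness of the solution mapping of $f(p,x)\in C$ is studied when $x$ ranges over a complete metric space, $C$ is any closed subset of a Banach space $\mathbb Y$, and $f$ is continuous in $x$ and calm in $p$, uniformly in $x$. A nondegeneracy condition on maxima of finitely many scalarizations is shown to imply calmness, provided the images of small balls have a measure of noncompactness that is small relative to the modulus of asymptotic smoothness of $\mathbb Y$. If the scalarizations also have increments $o(\sqrt t)$, they may be tested one at a time. This extends Uderzo's exhauster criterion, which requires a Hilbert range, a prox-regular set and a mapping calm in $x$. Without the noncompactness assumption, every infinite-dimensional asymptotically uniformly convex subspace of $\mathbb Y$ yields a counterexample. In particular, if $\mathbb Y$ is an infinite-dimensional closed subspace of $L^1[0,1]$ and $q$ is the supremum of its types, the criterion is valid for all $\alpha$-Hölder mappings exactly when $\alpha>1/q$.

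*Keywords:* Calmness, strong slope, scalarized exhausters, measure of noncompactness, asymptotic smoothness and convexity

*Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 46B20, 90C48

## 1. Introduction

Calmness is the stability property behind error bounds, exact penalization and many multiplier rules. Consider a parameterized constraint system

$$(\mathcal{CS})\qquad f(p,x)\in C,$$

where $P$ and $X$ are metric spaces, $\mathbb Y\neq\{\mathbf 0\}$ is a real Banach space, $C\subset\mathbb Y$ is closed and $f:P\times X\to\mathbb Y$. Put $S(p)=\{x: f(p,x)\in C\}$, fix $\bar x\in S(\bar p)$, and write $g=f(\bar p,\cdot)$. The mapping $S$ is *calm* at $(\bar p,\bar x)$ if, for some $\lambda>0$,

$$\operatorname{dist}(x,S(\bar p))\le\lambda\, d(p,\bar p)\quad\text{for all }(p,x)\text{ near }(\bar p,\bar x)\text{ with }x\in S(p).$$

The infimum of such $\lambda$ is denoted by $\operatorname{clm}S(\bar p,\bar x)$.

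Since $S$ is rarely known explicitly, one would like to detect calmness from the real functions $y^*\circ g$, $y^*\in\mathbb Y^*$. Uderzo [18, Theorem 4.1] did so by means of the exhausters of Demyanov [2]. In that theorem $X$ is a Banach space, $\mathbb Y$ is a Hilbert space, $C$ is prox-regular, and $g$ is calm and scalarly exhaustible at every point near $\bar x$. A version for convex $C$ and arbitrary $\mathbb Y$ is stated in [18, Theorem 4.4], but it is incorrect as it stands (see Example 4.8 below).

The closest other results are the coderivative conditions of Ioffe and Outrata [9], Gfrerer [5] and Kruger [11], which also cover set-valued mappings. In their Fréchet form they require two Asplund spaces, a Fréchet smooth norm on $\mathbb Y$, or convexity [11, Corollary 5.9]. They become conditions on $y^*\circ g$ through a scalarization formula that assumes $g$ to be Lipschitz or calm (see [13]). In other spaces one resorts to Dini–Hadamard, approximate or Clarke subdifferentials (see [8]).

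The present paper gives a scalarized criterion that makes sense for every Banach range and every closed set, and that allows non-Lipschitz mappings. Its main assumption is

$$\liminf_{t\downarrow0}\frac{\bar\rho\big(K\chi(g(\mathrm B(x,t)))\big)}{t}=0\qquad\text{for all }K>0.\tag{A}$$

Here $\mathrm B(x,t)$ is the closed ball, $\chi$ is the Hausdorff measure of noncompactness, and $\bar\rho$ is the modulus of asymptotic smoothness of an equivalent norm on $\mathbb Y$. Compactness assumptions have a long history in nonsmooth analysis, for instance in Thibault [17] and Páles [14]. Condition (A) weighs noncompactness against the geometry of the range, and this appears to be new in the study of calmness.

The analysis has three steps.

**Step 1:** the distance from $C$ is replaced by a convex function that inherits the asymptotic smoothness of the norm.

**Step 2:** under (A), this function is replaced by a maximum of finitely many affine functions. If the scalarizations have increments $o(\sqrt t)$, it is then replaced by a single one.

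**Step 3:** asymptotic convexity is used to build non-calm systems that pass the resulting tests.

Where the power types of asymptotic smoothness and convexity match, these steps determine exactly the Hölder exponents for which the finite test is valid. If the common type is at most $2$, they do the same for the test by single scalarizations.

Section 2 collects the metric facts that are needed. Section 3 carries out the first two steps. Section 4 contains the calmness theorem, its exhauster form and the counterexamples.

## 2. Slopes and calmness in metric spaces

In this section $X$ is complete. The *strong slope* of a real function $F$ at $x$ is

$$|\nabla F|(x)=\inf\{\gamma>0:\ x\text{ is a local minimizer of }F+\gamma d(\cdot,x)\}.$$

The conventions $\inf\varnothing=+\infty$ and $\lambda/(+\infty)=0$ are in force.

Ekeland's principle [3] is used in the following form. If $G$ is continuous and bounded below on a closed set $B\subseteq X$, $x\in B$ and $\gamma>0$, then some $u\in B$ satisfies

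$$G(u)+\gamma d(u,x)\le G(x),\qquad G(u)\le G(z)+\gamma d(z,u)\quad\forall z\in B.\tag{1}$$

A standard consequence is that points of small slope survive small perturbations.

**Lemma 2.1.** *Let $|\nabla F|(x)<\gamma<\infty$. There is $\kappa>0$ such that the following holds for every sufficiently small $r>0$. If $G$ is continuous on $\mathrm B(x,r)$ and*

$$G\ge F-\kappa r\ \text{ on }\mathrm B(x,r),\qquad G(x)\le F(x)+\kappa r,$$

*then $|\nabla G|(u)<\gamma$ for some $u$ with $d(u,x)<r$.*

**Proof.** Choose $|\nabla F|(x)<\gamma_0<\gamma_1<\gamma$ and put $\kappa=(\gamma_1-\gamma_0)/3$. For small $r$ one has $F\ge F(x)-\gamma_0d(\cdot,x)$ on $\mathrm B(x,r)$. Apply (1) on this ball with the constant $\gamma_1$. Then

$$F(x)-\kappa r+(\gamma_1-\gamma_0)d(u,x)\le G(u)+\gamma_1d(u,x)\le F(x)+\kappa r.$$

Hence $d(u,x)\le2r/3$, and the second inequality in (1) gives $|\nabla G|(u)\le\gamma_1$. $\square$

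As in [18], $f$ is *partially calm* at $(\bar p,\bar x)$ with respect to $p$, uniformly in $x$, if $\|f(p,x)-f(\bar p,x)\|\le\lambda d(p,\bar p)$ for some $\lambda>0$ and all $(p,x)$ near $(\bar p,\bar x)$. The infimum of such $\lambda$ is $\operatorname{clm}_pf(\bar p,\bar x)$. The distance from a set $D\subseteq\mathbb Y$ in the given norm $\|\cdot\|$ is denoted by $d_D$.

The next statement is known: it combines [18, Theorem 2.1] with the refinement in [11, Corollary 2.3].

**Proposition 2.2.** *Let $g$ be continuous near $\bar x$, let $f$ be partially calm in the above sense, and put $h=d_C\circ g$. If*

$$0<c\le\liminf_{x\to\bar x,\ h(x)>0}\max\Big\{|\nabla h|(x),\frac{h(x)}{d(x,\bar x)}\Big\},$$

*then $S$ is calm at $(\bar p,\bar x)$ and $\operatorname{clm}S(\bar p,\bar x)\le\operatorname{clm}_pf(\bar p,\bar x)/c$.*

**Proof.** Fix $\gamma\in(0,c)$. Choose a ball $\mathrm B(\bar x,r)$ on which $h$ is continuous and the maximum exceeds $\gamma$ wherever $h>0$. Let $x$ be so close to $\bar x$ that $d(x,\bar x)+h(x)/\gamma<r$.

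The point $u$ given by (1) for $G=h$ is interior to the ball. It satisfies $|\nabla h|(u)\le\gamma$ and $h(u)\le\gamma d(u,\bar x)$. Therefore $h(u)=0$, and $\operatorname{dist}(x,S(\bar p))\le h(x)/\gamma$. For $x\in S(p)$ one has $h(x)\le\|f(p,x)-f(\bar p,x)\|$, which gives the result. $\square$

## 3. Tools from Banach space geometry and nonsmooth analysis

### 3.1. Asymptotic moduli and polyhedral approximation

Let $|\cdot|$ be an equivalent norm on $\mathbb Y$, and let $\operatorname{cof}\mathbb Y$ be the family of closed subspaces of finite codimension. The moduli of asymptotic smoothness and convexity, introduced by Milman [12] (see also [10]), are

$$\bar\rho(s)=\sup_{|y|=1}\ \inf_{E\in\operatorname{cof}\mathbb Y}\ \sup_{h\in E,\,|h|\le s}|y+h|-1,$$

$$\bar\delta(s)=\inf_{|y|=1}\ \sup_{E\in\operatorname{cof}\mathbb Y}\ \inf_{h\in E,\,|h|=s}|y+h|-1.$$

The second is considered only in infinite dimension. Both take values in $[0,s]$ and are unchanged when the norm is multiplied by a constant. The function $\bar\rho$ is nondecreasing and $1$-Lipschitz, and $\bar\delta(s)/s$ is nondecreasing.

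The norm is *asymptotically uniformly smooth* (AUS) if $\bar\rho(s)=o(s)$ as $s\downarrow0$, and $q$-AUS if $\bar\rho(s)=O(s^q)$. It is *asymptotically uniformly convex* (AUC) if $\bar\delta(s)>0$ for all $s>0$, and $q$-AUC if $\bar\delta(s)\ge ks^q$ on $(0,1]$ for some $k>0$. Since $\bar\rho$ is at most twice the usual modulus of smoothness [10], uniformly smooth norms are AUS, Hilbert norms are $2$-AUS, and $L^q$ is $q$-AUS for $1<q\le2$.

For a bounded set $A$, $\chi(A)$ is the infimum of those $s>0$ for which finitely many $|\cdot|$-balls of radius $s$ cover $A$. Besides (A), the following condition on $g$ at a point $x$ will be used:

$$\langle y^*,g(u)-g(x)\rangle=o\big(\sqrt{d(u,x)}\big)\ \text{ as }u\to x,\qquad\text{for every }y^*\in\mathbb Y^*.\tag{B}$$

**Example 3.1.** A mapping $g$ that is continuous near $x$ satisfies (A) at $x$ in each of the following cases.

1. $X$ is locally compact, and $\mathbb Y$ is arbitrary. More generally, it suffices that $\liminf_{t\downarrow0}\chi(g(\mathrm B(x,t)))/t=0$.
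2. $(\mathbb Y,|\cdot|)$ is a subspace of $c_0$. In this case $\bar\rho=0$ on $[0,1]$.
3. The norm is AUS and $g$ is calm at $x$, that is, $\|g(u)-g(x)\|=O(d(u,x))$.
4. The norm is $q$-AUS and $\|g(u)-g(x)\|=o(d(u,x)^{1/q})$.

Condition (B) also holds in case 3, and in case 4 when $q\le2$.

The next lemma is the key to the reduction to finitely many functionals. Its proof adapts the duality between asymptotic smoothness and weak\* asymptotic convexity found in [6].

**Lemma 3.2.** *Suppose that $|\cdot|\ge\|\cdot\|$. Let $D\subseteq\mathbb Y$ be nonempty and convex, let $\tau>0$, and put*

$$\theta(y)=\inf_{|v|\le\tau}d_D(y-v).$$

*Then $\theta$ is convex and $1$-Lipschitz for $|\cdot|$, and $d_D-\tau\le\theta\le d_D$. Moreover, for every bounded set $A$ and every $\beta>\tau\bar\rho(2\chi(A)/\tau)$, there is a nonempty finite set $\Lambda$ of continuous affine minorants of $\theta$ such that*

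$$m_\Lambda:=\max_{a\in\Lambda}a\ \ge\ \theta-\beta\quad\text{on }A.$$

**Proof.** The first assertions are immediate. Choose $s>\chi(A)$ with $\mu:=\tau\bar\rho(2s/\tau)<\beta$.

First, for every $y\in\mathbb Y$ and $\epsilon>0$ there is $E\in\operatorname{cof}\mathbb Y$ such that

$$\theta(y+h)\le\theta(y)+\mu+2\epsilon\qquad\forall h\in E,\ |h|\le2s.\tag{2}$$

To see this, take $v$ with $|v|\le\tau$ and $d_D(y-v)<\theta(y)+\epsilon$. Write $v$ as a convex combination of $\pm\tau v_0$, where $|v_0|=1$. The definition of $\bar\rho$ gives $E$ such that $|\pm\tau v_0+h|\le\tau+\mu+\epsilon$ for all $h\in E$ with $|h|\le2s$. By convexity, $|v+h|\le\tau+\mu+\epsilon$. So $y-v$ lies within $\mu+\epsilon$ of the ball of radius $\tau$ about $y+h$, and (2) follows.

Finitely many balls of radius $s$ cover $A$, so it suffices to treat one such ball, with centre $y_0$. Suppose the assertion fails on it. Then for every nonempty finite set $\Lambda$ of continuous affine minorants there is $y_\Lambda$ with

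$$|y_\Lambda-y_0|\le s,\qquad\theta(y_\Lambda)>m_\Lambda(y_\Lambda)+\beta.\tag{3}$$

Let $a_\Lambda=b_\Lambda+\langle y_\Lambda^*,\cdot-y_0\rangle$ be a minorant of $\theta$ that agrees with it at $y_\Lambda$. Then $|y^*_\Lambda|\le1$ in the dual norm, and $\theta(y_0)-2s\le b_\Lambda\le\theta(y_0)$.

Take limits along an ultrafilter containing all the sets $\{\Lambda:\Lambda\supseteq\Lambda_0\}$. Let

$$b=\lim b_\Lambda,\qquad y^*=w^*\text{-}\lim y^*_\Lambda,\qquad v^*_\Lambda=y^*_\Lambda-y^*,\qquad\nu=\lim|v^*_\Lambda|,$$

and put $a=b+\langle y^*,\cdot-y_0\rangle$. Write $|v^*|_E$ for the norm of the restriction of $v^*$ to $E$. For every $E\in\operatorname{cof}\mathbb Y$,

$$\lim|v^*_\Lambda|_E\ge\nu/2.\tag{4}$$

Indeed, $|v^*_\Lambda|_E=|v^*_\Lambda-u^*_\Lambda|$ for a bounded family $u^*_\Lambda$ in the finite-dimensional space $E^\perp$. This family converges in norm to some $u^*$. Weak\* lower semicontinuity gives $|u^*|\le\lim|v^*_\Lambda-u^*|$. Hence $\nu\le2\lim|v^*_\Lambda-u^*|$, which is (4).

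Now fix $y$ and $\epsilon$, and take $E\subseteq\ker y^*$ satisfying (2). Then

$$\theta(y)+\mu+2\epsilon\ge\sup_{h\in E,\,|h|\le2s}a_\Lambda(y+h)=a_\Lambda(y)+2s|v^*_\Lambda|_E.$$

Passing to the limit, using (4) and letting $\epsilon\downarrow0$ shows that $a'=a+s\nu-\mu$ is a minorant of $\theta$. For every $\Lambda$ containing $a'$, inequality (3) gives

$$\beta<a_\Lambda(y_\Lambda)-a'(y_\Lambda)\le b_\Lambda-b+s|v^*_\Lambda|-s\nu+\mu.$$

The right side tends to $\mu<\beta$, a contradiction. $\square$

### 3.2. Scalarized slopes

Let $y=g(x)\notin C$. A family $\mathcal D$ of nonempty convex subsets of $C$ is called *exhaustive at $y$* if $\inf_{D\in\mathcal D}d_D(y)=d_C(y)$. The singletons of $C$ always form such a family. If $C$ is convex, so does $\{C\}$. If a convex subset of $C$ contains a nearest point to $y$, that subset alone suffices.

For $\eta>0$ let

$$\mathcal A_\eta(D,y)=\{a:\mathbb Y\to\mathbb R\text{ continuous and affine}:\ a\le d_D,\ a(y)>d_C(y)-\eta\}.$$

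This set is convex. When $D=C$, the linear parts of its members are $\eta$-subgradients of $d_C$ at $y$. Define

$$\sigma_1(x)=\sup_{\mathcal D,\,\eta}\ \inf\big\{|\nabla(a\circ g)|(u):\ u\in\mathrm B(x,\eta),\ D\in\mathcal D,\ a\in\mathcal A_\eta(D,y)\big\},$$

where the supremum runs over all $\eta>0$ and all families exhaustive at $y$. Thus any one choice of $\mathcal D$ and $\eta$ gives a lower bound for $\sigma_1(x)$.

Define $\sigma_{\rm fin}(x)$ in the same way, with $a$ replaced by $m_\Lambda$, where $\Lambda$ runs over the nonempty finite subsets of $\mathcal A_\eta(D,y)$. Clearly $\sigma_{\rm fin}\le\sigma_1$.

A third quantity retains the pointwise test of [18]. If $g$ is calm at $x$, let $\sigma_+(x)$ be the supremum of $|\nabla(y^*\circ g)|(x)$ over the Fréchet supergradients $y^*$ of $d_C$ at $y$. If there are none, or if $g$ is not calm at $x$, put $\sigma_+(x)=0$. For a supergradient $y^*$ and a calm $g$ one has

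$$d_C(g(u))-d_C(y)\le\langle y^*,g(u)-y\rangle+o(d(u,x)),$$

and therefore

$$|\nabla(d_C\circ g)|(x)\ge\sigma_+(x).\tag{5}$$

**Proposition 3.3.** *Let $X$ be complete and $g(x)\notin C$. Suppose that $g$ is continuous and satisfies* (A)*, for one fixed equivalent norm, at every point near $x$. Then*

$$|\nabla(d_C\circ g)|(x)\ge\sigma_{\rm fin}(x).$$

*If* (B) *also holds at every point near $x$, then $|\nabla(d_C\circ g)|(x)\ge\sigma_1(x)$.*

**Proof.** Rescaling the equivalent norm does not affect (A), so assume $|\cdot|\ge\|\cdot\|$. Put $y=g(x)$. Let $|\nabla(d_C\circ g)|(x)<\gamma<\infty$, and fix $\eta>0$ and a family $\mathcal D$ exhaustive at $y$.

*Convex approximation.* Let $\kappa$ be given by Lemma 2.1 for $d_C\circ g$ at $x$. Choose $r\in(0,\eta)$ small enough for that lemma, and such that the hypotheses and the inequality $|g(u)-y|<\eta/8$ hold for all $u\in\mathrm B(x,r)$.

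Pick $D\in\mathcal D$ with $d_D(y)\le d_C(y)+\kappa r$, and pick $0<\tau<\min\{\kappa r,\eta/4\}$. The function $\theta$ of Lemma 3.2 satisfies $\theta\ge d_C-\tau$ and $\theta(y)\le d_C(y)+\kappa r$. So there is $x_1$ with

$$d(x_1,x)<r,\qquad|\nabla(\theta\circ g)|(x_1)<\gamma.$$

*Reduction to finitely many functionals.* Let $\kappa_1$ be given by Lemma 2.1 for $\theta\circ g$ at $x_1$. Apply (A) at $x_1$ with $K=2/\tau$. It provides arbitrarily small $t>0$ for which $A=g(\mathrm B(x_1,t))$ satisfies

$$\tau\bar\rho(2\chi(A)/\tau)<\kappa_1t.$$

Take such a $t$, small enough for Lemma 2.1, with $t<r-d(x_1,x)$ and $\kappa_1t<\eta/4$. Lemma 3.2 gives a finite set $\Lambda$ of affine minorants of $\theta$ with $m_\Lambda\ge\theta-\kappa_1t$ on $A$. Discard the members of $\Lambda$ that attain the maximum at no point of $A$.

Each remaining $a$ is $1$-Lipschitz and satisfies $a(z)\ge\theta(z)-\kappa_1t$ for some $z\in A$. Hence

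$$a(y)\ge\theta(y)-2|z-y|-\kappa_1t>d_C(y)-\eta.$$

As $a\le\theta\le d_D$, it follows that $\Lambda\subseteq\mathcal A_\eta(D,y)$. Lemma 2.1 now gives $x_2$ with

$$d(x_2,x)<r,\qquad|\nabla(m_\Lambda\circ g)|(x_2)<\gamma.$$

Since $\mathcal D$ and $\eta$ were arbitrary, $\sigma_{\rm fin}(x)\le\gamma$.

*Reduction to one functional.* Assume (B), and consider the usual smoothing of the maximum,

$$G=N^{-1}\log\sum_{a\in\Lambda}\exp(N\,a\circ g).$$

One has $0\le G-m_\Lambda\circ g\le N^{-1}\log\operatorname{card}\Lambda$. For large $N$, Lemma 2.1 gives $x_3$ with $d(x_3,x)<r$ and $|\nabla G|(x_3)<\gamma$. By Taylor's formula in $\mathbb R^\Lambda$, there is a convex combination $\hat a$ of the members of $\Lambda$ such that, as $u\to x_3$,

$$G(u)-G(x_3)=\hat a(g(u))-\hat a(g(x_3))+O\Big(\sum_{a\in\Lambda}|a(g(u))-a(g(x_3))|^2\Big).$$

The remainder is $o(d(u,x_3))$ by (B). Thus $|\nabla(\hat a\circ g)|(x_3)<\gamma$. Since $\hat a\in\mathcal A_\eta(D,y)$, one obtains $\sigma_1(x)\le\gamma$. $\square$

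## 4. Calmness conditions for scalarized constraints

### 4.1. Arbitrary closed sets in Banach spaces

For $j\in\{1,{\rm fin}\}$ define

$$\mathrm c_j=\liminf_{x\to\bar x,\ g(x)\notin C}\max\Big\{\sigma_j(x),\ \sigma_+(x),\ \frac{d_C(g(x))}{d(x,\bar x)}\Big\}.$$

Then $\mathrm c_1\ge\mathrm c_{\rm fin}$. The main result reads as follows.

**Theorem 4.1.** *Consider $(\mathcal{CS})$ with an arbitrary closed subset $C$ of a Banach space $\mathbb Y$. Let $\bar x\in S(\bar p)$, and let $U$ be an open neighbourhood of $\bar x$. Suppose that:*

- $(h_0)$ *$X$ is a complete metric space and $g=f(\bar p,\cdot)$ is continuous on $U$;*
- $(h_1)$ *for some equivalent norm on $\mathbb Y$, condition* (A) *holds at each point of $U\setminus S(\bar p)$;*
- $(h_2)$ *$f$ is partially calm at $(\bar p,\bar x)$ with respect to $p$, uniformly in $x$;*
- $(h_3)$ *$\mathrm c_{\rm fin}>0$.*

*Then $S$ is calm at $(\bar p,\bar x)$, and*

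$$\operatorname{clm}S(\bar p,\bar x)\le\frac{\operatorname{clm}_pf(\bar p,\bar x)}{\mathrm c_{\rm fin}}.$$

*If* (B) *holds at each point of $U\setminus S(\bar p)$, then $\mathrm c_{\rm fin}$ may be replaced by $\mathrm c_1$, both in $(h_3)$ and in the estimate.*

**Proof.** The set $U\setminus S(\bar p)$ is open, so Proposition 3.3 and inequality (5) apply at each of its points. The conclusion then follows from Proposition 2.2. $\square$

To pass to exhausters, let $X$ be a Banach space. Following [18], $g$ is *lower scalarly exhaustible from below* at $x$ if for each $y^*$ there is a family $\mathcal E(x,y^*)$ of nonempty weak\* compact convex subsets of $X^*$ such that

$$\liminf_{v'\to v,\ t\downarrow0}\frac{\langle y^*,g(x+tv')-g(x)\rangle}{t}=\inf_{E\in\mathcal E(x,y^*)}\max_{x^*\in E}\langle x^*,v\rangle\qquad\forall v\in X.\tag{6}$$

One puts $|||\mathcal E|||=\sup_{E\in\mathcal E}\operatorname{dist}(\mathbf 0^*,E)$. Let $\mathrm c_{\rm exh}$ be obtained from $\mathrm c_1$ by replacing, in $\sigma_1$ and $\sigma_+$, the slope at a point $u$ of each scalarization with linear part $y^*$ by $|||\mathcal E(u,y^*)|||$.

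**Corollary 4.2.** *Let $X$ be a Banach space, let $C$ be closed, and let $(h_2)$ hold. Suppose that $g$ is lower scalarly exhaustible from below at each point near $\bar x$, and that either $\dim X<\infty$ or $\mathbb Y$ has an equivalent AUS norm. If $\mathrm c_{\rm exh}>0$, then $S$ is calm at $(\bar p,\bar x)$, with modulus at most $\operatorname{clm}_pf(\bar p,\bar x)/\mathrm c_{\rm exh}$.*

**Proof.** Exhaustibility at $x$ forces $g$ to be calm at $x$. Indeed, for $v=\mathbf 0$ the left side of (6) is at most $0$. So the family is nonempty, and both sides equal $0$.

If $g$ were not calm at $x$, the uniform boundedness principle would give $y^*$ and vectors $h_n$ with

$$0<\|h_n\|\le n^{-2},\qquad\langle y^*,g(x+h_n)-g(x)\rangle\le-n\|h_n\|.$$

The choice $t_n=n\|h_n\|$, $v'_n=h_n/t_n$ would then make the left side of (6) at most $-1$ for $v=\mathbf 0$.

Thus $g$ is continuous near $\bar x$ and satisfies (B), while (A) follows from Example 3.1. Finally, $|\nabla(y^*\circ g)|(u)\ge|||\mathcal E(u,y^*)|||$ by [18, Lemmas 3.1 and 3.10]. So $\mathrm c_1\ge\mathrm c_{\rm exh}$, and Theorem 4.1 applies. $\square$

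For openness, the scalarized condition is also necessary. Let $\operatorname{sur}g(\bar x)$ be the supremum of those $\gamma\ge0$ such that $\mathrm B(g(x),\gamma t)\subseteq g(\mathrm B(x,t))$ for all $(x,t)$ near $(\bar x,0)$ with $t>0$.

**Corollary 4.3.** *Let $X$ be complete. If $g$ is continuous and satisfies* (A)*, for one equivalent norm, and* (B) *at every point near $\bar x$, then*

$$\operatorname{sur}g(\bar x)=\lim_{r\downarrow0}\ \inf\{|\nabla(y^*\circ g)|(x):\ x\in\mathrm B(\bar x,r),\ \|y^*\|=1\}.$$

**Proof.** The inclusion with constant $\gamma$ makes all these slopes at least $\gamma$ near $\bar x$.

Conversely, let $0<\gamma<\gamma'$. Suppose that the hypotheses hold, and that the slopes are at least $\gamma'$, on $\mathrm B(\bar x,3r)$. Take $x\in\mathrm B(\bar x,r)$, $t\in(0,r)$ and $y\in\mathrm B(g(x),\gamma t)$. By (1), there is $u\in\mathrm B(x,t)$ at which $\|g(\cdot)-y\|$ has slope at most $\gamma$.

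Assume $g(u)\ne y$, and take $C=\{y\}$. The linear parts of the members of $\mathcal A_\eta(C,g(u))$ have norm at least $1-\eta/\|g(u)-y\|$. Hence $\sigma_1(u)\ge\gamma'$, contrary to Proposition 3.3. Therefore $g(u)=y$. $\square$

**Remark 4.4.** $(r_1)$ Corollary 4.2 contains [18, Theorem 4.1]. If $\mathbb Y$ is a Hilbert space and $C$ is prox-regular at $g(\bar x)$, then $d_C$ is Fréchet differentiable at nearby points outside $C$ [15]. The term coming from $\sigma_+$ then already shows that $\mathrm c_{\rm exh}$ is at least the constant $\mathrm c^\downarrow$ of that theorem.

$(r_2)$ The range need not be reflexive or smooth. With (B), Theorem 4.1 applies to every $\alpha$-Hölder mapping, $\alpha>1/2$, from any complete metric space into a space with an equivalent $2$-AUS norm, such as $c_0$. For $X=\mathbb R^n$ it applies to such mappings into any Banach space, including $C[0,1]$, $L^1$ and $L^\infty$.

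### 4.2. Sharpness in asymptotically convex spaces

**Theorem 4.5.** *Suppose that an infinite-dimensional closed subspace of $\mathbb Y$ has an equivalent AUC norm, with modulus $\bar\delta$. Then there is a system $(\mathcal{CS})$, with $P=\mathbb R$ and $C$ a closed convex cone, such that:*

- $(a_1)$ *$(h_0)$ and $(h_2)$ hold, and $\mathrm c_1\ge\mathrm c_{\rm fin}>0$;*
- $(a_2)$ *for some $K>0$, one has $\bar\delta(\|g(x)-g(x')\|/K)\le d(x,x')$ for all $x,x'$ near $\bar x$;*
- $(a_3)$ *$S$ is not calm at $(\bar p,\bar x)$.*

*If $\mathbb Y$ contains an isomorphic copy of $\ell^q$, $1\le q<\infty$, there is also a system with $X=\ell^1\times\mathbb R$ that satisfies $(a_1)$ and $(a_3)$, and in which $g$ is $1/q$-Hölder near $\bar x$. For $q\le2$ this $g$ satisfies* (B) *everywhere.*

The obstruction is a convex function that can always be increased in directions invisible to finitely many given functionals. A related mechanism underlies the examples of Fabian and Mordukhovich [4] in non-Asplund spaces. Here the accumulated displacement along such directions must also be controlled.

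**Proof.** Write the given subspace as $W\oplus\mathbb Re$, with $W$ a closed hyperplane in it, and let $|\cdot|$ be the AUC norm. For the second assertion, take $W=\ell^q$ with its usual norm.

*A general scheme.* Suppose that $M$ is a complete metric space, $\zeta_0\in M$, and $w:M\to W$ and $r:M\to\mathbb R$ are continuous, with the following properties.

- (i) $r+|w|\ge0$ near $\zeta_0$, with equality at $\zeta_0$.
- (ii) For every $\zeta$ near $\zeta_0$ and all $y_1^*,\dots,y_k^*\in\mathbb Y^*$, there are $\zeta_n\to\zeta$, $\zeta_n\ne\zeta$, such that
$$\limsup_n\frac{r(\zeta_n)-r(\zeta)}{d(\zeta_n,\zeta)}\le-\frac12,\qquad\lim_n\frac{\langle y_i^*,w(\zeta_n)-w(\zeta)\rangle}{d(\zeta_n,\zeta)}=0\quad(i\le k).$$

Give $X=M\times\mathbb R$ the sum metric, put $\bar x=(\zeta_0,0)$ and $\bar p=0$, and define

$$f(p,(\zeta,\xi))=w(\zeta)+(r(\zeta)+\xi^2-p)e,\qquad C=\{v+se:\ v\in W,\ s+|v|\le0\}.$$

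Hypotheses $(h_0)$ and $(h_2)$ are clear. By (i), the points of $S(0)$ near $\bar x$ have $\xi=0$, whereas $(\zeta_0,\xi)\in S(\xi^2)$. This proves $(a_3)$.

Let $L$ be a Lipschitz constant, for $\|\cdot\|$, of $v+se\mapsto s+|v|$ on $W\oplus\mathbb Re$. Take $x=(\zeta,\xi)$ near $\bar x$ with $y=g(x)\notin C$, and put $\pi=r(\zeta)+\xi^2+|w(\zeta)|>0$. Then $y-\pi e\in C$ and $d_C(y)\ge\pi/L$.

If $\eta\le\pi/(2L)$ and $a\in\mathcal A_\eta(C,y)$ has linear part $y^*$, then

$$\pi\langle y^*,e\rangle=a(y)-a(y-\pi e)\ge a(y)>\frac{\pi}{2L}.$$

Apply (ii) to the linear parts of a finite set $\Lambda\subseteq\mathcal A_\eta(C,y)$. It gives $|\nabla(m_\Lambda\circ g)|\ge1/(4L)$ throughout a fixed neighbourhood of $\bar x$. Hence $\mathrm c_{\rm fin}\ge1/(4L)$, which proves $(a_1)$.

*A convex gauge.* Put $\delta(t)=\int_0^t\bar\delta(u/2)\,u^{-1}du$. Since $\bar\delta(u)/u$ is nondecreasing, $\delta$ is convex, strictly increasing and $\frac12$-Lipschitz, and

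$$\bar\delta(t/4)\le\delta(t)\le\bar\delta(t/2).$$

For $v\in W$ with $1\le|v|\le2$, and for $\epsilon>0$, there is $E\in\operatorname{cof}W$ such that

$$\delta(|h|)\le|v+h|-|v|+\epsilon\qquad\forall h\in E.\tag{7}$$

For a single value of $|h|$, this follows from the definition of $\bar\delta$. Intersecting the subspaces obtained for a fine finite net of values covers $|h|\le8$. For $|h|\ge8$, one has $|v+h|-|v|\ge|h|-4\ge|h|/2\ge\delta(|h|)$.

*A space of paths.* Fix $w_0\in W$ with $|w_0|=1$. Let $M$ consist of the continuous paths $\zeta:[0,T]\to W$, with $T\ge0$ variable and $\zeta(0)=w_0$, whose endpoint $v=\zeta(T)$ satisfies two conditions:

- (M1) $|v|\ge1+T/2$;
- (M2) for all $s\in[0,T]$ and $\epsilon>0$ there is $E\in\operatorname{cof}W$ such that
$$\delta(|v+h-\zeta(s)|)\le T-s+|v+h|-|v|+\epsilon\qquad\forall h\in E.$$

Both sides in (M2) are Lipschitz in $(v,T,s,\zeta(s))$, uniformly in $h$. By compactness of $[0,T]$, the subspace $E$ can therefore be chosen independently of $s$. By (7), the path $\zeta_0$ with $T=0$ belongs to $M$.

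Equip $M$ with the tree metric $d(\zeta,\zeta')=T+T'-2T''$, where $T''$ is the last time up to which the two paths coincide. Put

$$w(\zeta)=\zeta(T),\qquad r(\zeta)=-1-T/2.$$

Then $r$ is Lipschitz, and (M1) gives (i). Taking $h=0$ in (M2) yields

$$\delta(|\zeta(T)-\zeta(s)|)\le T-s.\tag{8}$$

Using (8) for both paths at $s=T''$ gives $|w(\zeta)-w(\zeta')|\le2\delta^{-1}(d(\zeta,\zeta'))$. As $\delta^{-1}(t)\ge2t$, the increments of $g$ near $\bar x$ are bounded by a multiple of $\delta^{-1}(d(x,x'))$. Together with $\bar\delta(t/4)\le\delta(t)$, this proves $(a_2)$.

*Completeness.* Let $(\zeta_n)$ be a Cauchy sequence in $M$. Then $T_n\to T$ and $w(\zeta_n)\to v$ for some $T$ and $v$. If $T=0$, then $\zeta_n\to\zeta_0$.

If $T>0$, the paths eventually coincide on each interval $[0,s]$ with $s<T$. They therefore define a continuous path $\zeta$ on $[0,T)$. Put $\zeta(T)=v$. Passing to the limit in (8) shows that $\zeta$ is continuous at $T$.

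Condition (M1) passes to the limit. By the uniform Lipschitz property noted above, so does (M2) for $s<T$, and it then extends to $s=T$. Thus $\zeta\in M$ and $d(\zeta_n,\zeta)\to0$.

*Verification of* (ii). Let $\zeta\in M$ have endpoint $v$ with $|v|<2$, as is the case near $\zeta_0$. Fix $t\in(0,2-|v|)$ and put $\epsilon=\delta(t)/2$. Choose $E$ that satisfies (M2) with this $\epsilon$ for all $s$, and that lies in the kernels of $y_1^*,\dots,y_k^*$. Take $h\in E$ with $|h|=t$, and put

$$v'=v+h,\qquad\Delta=|v'|-|v|+\epsilon.$$

Condition (M2) at $s=T$ gives $|v'|-|v|\ge\epsilon$. Hence

$$0<\Delta\le2(|v'|-|v|)\le2t.$$

Extend $\zeta$ to a path $\zeta'$ on $[0,T+\Delta]$ by setting $\zeta'(T+\lambda\Delta)=v+\lambda h$ for $0\le\lambda\le1$. The last display shows that $\zeta'$ satisfies (M1).

To check (M2), let $h'\in E$. For $s\le T$, apply (M2) for $\zeta$ to the vector $h+h'\in E$. This gives

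$$\delta(|v'+h'-\zeta(s)|)\le T+\Delta-s+|v'+h'|-|v'|.\tag{9}$$

For $s=T+\lambda\Delta$, write

$$v'+h'-\zeta'(s)=(1-\lambda)(h+h')+\lambda h'.$$

Given $\epsilon'>0$, restrict $h'$ further so that (7) holds at $v'$ with $\epsilon'$. Convexity of $\delta(|\cdot|)$, together with (9) at $s=T$, yields

$$\delta(|v'+h'-\zeta'(s)|)\le(1-\lambda)\Delta+|v'+h'|-|v'|+\epsilon'.$$

So $\zeta'\in M$. Moreover $d(\zeta',\zeta)=\Delta\le2t$, $r(\zeta')-r(\zeta)=-\Delta/2$, and every $y_i^*$ vanishes on $w(\zeta')-w(\zeta)=h$. Letting $t\downarrow0$ proves (ii).

*The case $W=\ell^q$.* Take $M=\ell^1$, $\zeta_0=\mathbf 0$ and $r=-|w|^q$, with $w$ defined below. Then (i) holds wherever $|w|\le1$.

If $q=1$, let $w$ be the identity. For (ii), take $\zeta_n=\zeta+h_n$, where $h_n$ has norm $1/n$, lies in the given kernels, and is supported where the tail of $\zeta$ has norm at most $n^{-2}$.

If $q>1$, use the following variant of the Mazur map:

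$$w(\zeta)_j=\min\{j|\zeta^{(j)}|,\ |\zeta^{(j)}|^{1/q}\},$$

where $\zeta^{(j)}$ is the $j$-th coordinate of $\zeta$. Concavity gives $|w(\zeta)-w(\zeta')|^q\le\|\zeta-\zeta'\|_1$. Each $w(\zeta)_j^q$ is a $q$-Lipschitz function of $\zeta^{(j)}$, so $r$ is Lipschitz.

Replace the $j$-th coordinate of $\zeta$ by $1/n$, and let $j\to\infty$. The distance moved tends to $1/n$, the change in $r$ tends to $-1/n$, and the change in $w$ tends weakly to zero. A sufficiently large $j=j(n)$ therefore gives (ii).

Finally, the coordinates of $w$ are Lipschitz, and finitely supported functionals are dense in $(\ell^q)^*$. So every scalarization of $w$ has increments $o(t^{1/q})$, which gives (B) for $q\le2$. $\square$

Say that the test $\mathrm c_j>0$ is *valid in $\mathbb Y$ for the exponent $\alpha\in(0,1]$* if it implies calmness for every system with range $\mathbb Y$ that satisfies $(h_0)$ and $(h_2)$ and whose mapping $g$ is $\alpha$-Hölder near $\bar x$.

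**Corollary 4.6.** *Let $1\le q<\infty$. Suppose that $\mathbb Y$ has an equivalent $q'$-AUS norm for every $q'\in(1,q)$, and that some infinite-dimensional closed subspace of $\mathbb Y$ has an equivalent $q$-AUC norm. Then the test $\mathrm c_{\rm fin}>0$ is valid for the exponent $\alpha$ if and only if $\alpha>1/q$. If $q\le2$, the same is true of the test $\mathrm c_1>0$.*

*This applies to every infinite-dimensional closed subspace of an $\ell^q$-sum of finite-dimensional spaces. It also applies to every infinite-dimensional closed subspace of $L^1[0,1]$, with $q\le2$ the supremum of its Rademacher types.*

**Proof.** If $\alpha>1/q$, choose $q'\in(1/\alpha,q)$. Then (A) holds by case 4 of Example 3.1, and (B) holds when $q\le2$. So Theorem 4.1 applies. If $\alpha\le1/q$, the mapping in Theorem 4.5 is $\alpha$-Hölder near $\bar x$ by $(a_2)$, and both tests fail.

For an infinite-dimensional $\ell^q$-sum of finite-dimensional spaces, both moduli equal $(1+s^q)^{1/q}-1$, and the required inequalities pass to subspaces [10]. An infinite-dimensional closed subspace of $L^1[0,1]$ embeds isomorphically in $L^{q'}$ for every $q'\in(1,q)$, by Rosenthal's theorem [16]. It contains $\ell^q$ by the theorem of Guerre and Lévy [7]. $\square$

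**Remark 4.7.** $(r_1)$ For $\mathbb Y=\ell^q$, the second part of Theorem 4.5 shows that (A) cannot be weakened to boundedness of the quotient appearing in it, even when $X$ is a Banach space. For $1\le q\le2$ this remains so in the presence of (B).

$(r_2)$ Reflexivity guarantees no exponent below $1$. The basis of the reflexive Tsirelson space satisfies lower $\ell^q$ estimates on blocks for every $q>1$ (see [1]). The norm $\sup(\sum_i\|I_iy\|^q)^{1/q}$, taken over successive intervals $I_i$ of coordinates, is then equivalent and $q$-AUC. By Theorem 4.5, both tests fail in this space for every $\alpha<1$.

$(r_3)$ The critical exponent is not determined here when the asymptotic types do not match, and no optimality is claimed for (B). Theorem 4.1 also does not subsume the coderivative conditions of [5, 11], which cover, for example, Lipschitz mappings between arbitrary Asplund spaces.

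The last example shows why $\sigma_1(x)$ must involve points $u$ near $x$, and not only multipliers taken near $g(x)$. It also disproves [18, Theorem 4.4].

**Example 4.8.** Let $X=P=\mathbb R$, let $\mathbb Y=\mathbb R^2$ with the maximum norm, and let $C=\mathbb R^2_-$. Put $Z=\{2^{-n}:n\ge0\}$. Let $I$ and $J$ be the unions of the open left halves and of the open right halves, respectively, of the intervals $(2^{-n-1},2^{-n})$. Define $h(x)=x^2+\operatorname{dist}(x,Z)$ for $x>0$ and $h(x)=0$ otherwise, and set

$$g_1=h-4\operatorname{dist}(\cdot,\mathbb R\setminus J),\qquad g_2=h-4\operatorname{dist}(\cdot,\mathbb R\setminus I),\qquad f(p,x)=g(x)-(p,p).$$

The mapping $g=(g_1,g_2)$ is locally Lipschitz, hence exhaustible in the sense required by that theorem [18, Example 3.6]. Also $d_C\circ g=\max\{g_1,g_2\}=h$.

For $0<x<1/4$, the subgradients of $d_C$ near $g(x)$ have the form $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$. Consider the scalarization $\lambda g_1+(1-\lambda)g_2$ at $x$.

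- If $x\in I$, only $\lambda=1$ occurs, and the derivative in the direction $-1$ is $-1-2x$.
- If $x\in J$, only $\lambda=0$ occurs, and the derivative in the direction $1$ is $-1+2x$.
- At the midpoint of one of the intervals, the derivative in the direction $-1$ is at most $-1$.
- If $x\in Z$, the two directional derivatives are $1+2x-4(1-\lambda)$ and $1-2x-4\lambda$. Their sum is $-2$, so one of them is at most $-1$.

The constant $\mathrm c^\uparrow$ of [18, Theorem 4.4] is therefore at least $1/2$ at $\bar x=0$. Nevertheless $S(0)=(-\infty,0]$ and $2^{-n}\in S(4^{-n})$, so $S$ is not calm at $(0,0)$.
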